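# Securing Any Federated Aggregation Rule with Logarithmic Uplink Overhead, Given Correlated Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical federated learning (FL) systems reconcile gradient compression with secure aggregation by restricting the compressor, for example to one sparsification mask shared by all clients. We ask what security costs when neither the compressor nor the aggregation rule is restricted. Our model has a server, $N\ge3$ clients that do not drop out, and a dealer of input-independent keys. The parties are semi-honest, and the keys may be exponentially long in the total input length.

Suppose each client holds $\ell\ge\log_2N$ bits. We prove that every deterministic function of these inputs can be computed in $\lceil\log_2N\rceil$ rounds, with perfect security against every coalition. Each client uploads at most $4\ell\lceil\log_2N\rceil$ bits and downloads fewer than $5N\ell$ bits. The outputs may have any length and may differ between parties. In the best general protocol known to us, each client uploads as many bits as all outputs contain. Randomized rules obey the same bounds with $O(\ell+\lambda)$ in place of $\ell$ and security error $2^{-\lambda}$.

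Two lower bounds complement the protocol. For every deterministic rule with output only to the server, perfect security requires each client to upload its input length, up to rounding, once equivalent inputs are merged. In dimension $d\ge N^2k$, revealing only the top $k$ entries of a sum of $k$-sparse vectors requires $\Omega(N\ell)$ bits on every client's link.

## 1 Introduction

Clients in FL [McMahan *et al.*, 2017] compress their updates to save bandwidth, and they use secure aggregation [Bonawitz *et al.*, 2017] to hide those updates from the server. The two tools fit together badly. Secure aggregation adds vectors that are written in a common coordinate system. A good compressor produces a short string with client-specific indices, quantization levels and codewords.

The hybrid gradient compression (HGC) framework of Hu *et al.* [2024] treats this conflict as a design constraint. All of its clients use one client's top-$k$ mask. The authors list HGC as the only secure-FL-compatible method among those they compare, and they trace the cost of other sparsifiers, both under secure aggregation and on the downlink, to mismatched masks. This raises a basic question. **Is compatibility with security a special property of a few compressors, or can every compression pipeline be secured at about the cost of running it in the clear?**

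The question is not confined to sums. A server may decode, clip, filter, add noise, sparsify again, or return a different update to each client. We therefore allow an arbitrary function of the compressed messages.

The general tool for this task is the one-time truth table of Ishai *et al.* [2013]. With $\ell$-bit inputs and $D$ output bits in total, it makes each client upload $\ell+D$ bits. An aggregate of $N$ unrelated compressed messages can have $D=\Theta(N\ell)$, so the overhead is a factor of $N$. There is good reason to expect such a factor. A secret shared so that any single client can protect it needs shares as long as the secret. Moreover, Damgård *et al.* [2019] proved that a factor-$N$ overhead is unavoidable for some functions when point-to-point traffic is counted.

We show that this factor can be confined to the downlink, where a single broadcast serves everyone. Our contributions are the following. All of them concern semi-honest parties with dealer-supplied keys and no dropouts.

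- We give one protocol for all deterministic rules, perfectly secure against every coalition. For inputs of equal length $\ell\ge\log_2N$, its upload is $O(\ell\log N)$ per client, whatever the length and recipients of the outputs. It also handles unequal input lengths (Theorem 1).
- We extend the protocol to all randomized rules with finite output sets, with security error $2^{-\lambda}$ and upload $O((\ell+\lambda+\log N)\log N)$. Secret noise of any dimension can thus be added without communicating it (Theorem 2).
- For every deterministic rule with output only to the server, we prove an upload lower bound under perfect security. The protocol meets it within a logarithmic factor for inputs of at least logarithmic length (Theorem 3).
- We show that the download of $O(N\ell)$ bits is optimal in the worst case. The hard instance is top-$k$ sparsification in both directions with mismatched masks (Theorem 4).

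Like one-time truth tables, our protocol uses exponentially long keys. The results concern the limits of communication and do not give a deployable system.

Section 2 fixes the model and reviews earlier work. Section 3 describes the protocol, and Section 4 states its guarantees and the lower bounds. Section 5 applies them to gradient compression, and Section 6 concludes. All proofs are in Appendix A.

## 2 Backgrounds

Party $0$ is the server and parties $1,\dots,N$ are the clients, with $N\ge3$. Client $i$ holds a string of $\ell_i\ge1$ bits, which we think of as its compressed update. If some strings are not valid inputs, we treat them as a fixed valid one. An *aggregation rule* $f=(f_0,\dots,f_N)$ maps the inputs to one output per party. Outputs lie in finite sets and may be empty, and the rule may be randomized.

Before the inputs are known, a dealer gives the parties correlated keys from a finite set. The keys include all random coins. Clients then exchange messages with the server according to a fixed schedule of message lengths. A client's *upload* is the number of bits it sends, its *download* is the number it receives, and its *traffic* is their sum.

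A *coalition* $C$ is any subset of the parties, with or without the server. Its *view* consists of its members' inputs, keys and messages. A protocol is *$\varepsilon$-secure* if two conditions hold for every input $x$:

1. The outputs $o=(o_0,\dots,o_N)$ have exactly the law of $f(x)$.
2. Every coalition has a simulator $\mathrm{Sim}_C$, not depending on $x$, such that

$$
\mathrm{TV}\big((\mathrm{view}_C,\,o),\ (\mathrm{Sim}_C(x_C,o_C),\,o)\big)\le\varepsilon. \tag{1}
$$

Here TV is total variation distance. The protocol is *perfectly secure* if $\varepsilon=0$. No computational assumption is made.

**Secure summation.** Adding zero-sum masks is optimal for summing uniform vectors in one round [Zhao and Sun, 2022]. Chen *et al.* [2023] show that, in their model of one masked message per client, each client must send the entropy of the whole sum even when its own input is sparse. Our protocol is interactive and falls outside both models.

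**Sparse updates.** ScaleCom [Chen *et al.*, 2020] and HGC make the sum short by sharing a mask. STC [Sattler *et al.*, 2020] keeps individual masks and sparsifies again at the server. Tang *et al.* [2026] give an information-theoretic scheme for sums of top-$k$ vectors that tolerates dropouts and a bounded number of colluders.

**General secure computation.** Our starting point is the work of Ishai *et al.* [2013]. We use their idea of announcing masked inputs and indexing tables by them. We also use a randomly permuted truth table, as in their two-party protocol with one receiver, whose communication is already independent of the output length.

Ramp sharing [Blakley and Meadows, 1984; Franklin and Yung, 1992] shortens shares when many parties are guaranteed to be honest. It underlies the efficient protocols of Goyal *et al.* [2022] and Escudero *et al.* [2023], which need a constant fraction of honest parties for their savings. Couteau [2019] obtains communication slightly below circuit size with polynomial keys. Hubáček and Wichs [2015] study long outputs under computational assumptions.

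**Lower bounds.** Theorem 3 adapts the single-server argument of Chor *et al.* [1998]. Theorem 4 uses a replay argument in the spirit of Damgård *et al.* [2019]. We claim no novelty for these two methods of proof.

| Method | Rules | Colluding clients | Upload | Download |
|---|---|---|---|---|
| Masked summation | sums | any number | $D$ | $D$ |
| One-time truth tables | all | any number | $\ell+D$ | $N\ell+D$ |
| The same with ramp sharing | all | at most $N-h$ | $O(\ell+D/h)$ | $N\ell+D$ |
| Theorem 1 | all deterministic | any number | $4\ell\lceil\log_2N\rceil$ | $5N\ell$ |

Table 1: Bits per client, for inputs of length $\ell\ge\log_2N$ and total output length $D$. The last three methods use exponential keys.

## 3 Aggregation with Decoy Tables

In a one-time truth table, the clients announce $z=x+r$, where $r$ is a secret mask. For every possible $z$, the dealer has shared the value $f(z-r)$. One entry is opened. The others must stay closed, since they could reveal $r$. Shares can be short only if a coalition that misses few clients is able to read closed entries. We allow this, and we make what it reads useless.

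Beside the entry for $x$, we store a decoy entry for each candidate $y$ close to $x$. Client $i$ receives a genuine share of that entry only if $y_i=x_i$. A coalition cannot tell whether the shares that it lacks are genuine. It therefore reads equally well all candidates that differ from $x$ only at the missing clients.

Entries sit at random addresses, so the clients need a pointer to the true one. If the sharing hides an entry whenever $h$ shares are missing, only candidates at distance less than $h$ need to be stored. A pointer of $2h$ words then suffices, while shares of four words can carry an entry of $4h$ words. *An entry can hold a pointer twice as long as the pointer that locates it.* After logarithmically many doublings, the pointer is a random name for the entire input, and each party looks up its own output.

### 3.1 Components

Choose a word length $w$ such that

$$
n:=\sum_{i=1}^N\lceil \ell_i/w\rceil\le 2^w,
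$$

and let $\mathbb F$ be the field with $2^w$ elements. Pad each input with zeros and split it into words. The joint input is then $x\in\mathbb F^n$, and each word has a client as its *owner*. Extend $f$ to $\mathbb F^n$ by ignoring the padding bits. Write $\mathrm{dist}$ for Hamming distance in words, and set

$$
J=\lceil\log_2n\rceil-1\ge1,\qquad h_j=2^j,\qquad m_j=2^{j+1}. \tag{2}
$$

Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. Let $V_h$ be the $h\times n$ matrix with entries $\alpha_i^{\,a}$ for $0\le a<h$, where $0^0=1$. Any $\min(h,n)$ of its columns are linearly independent.

**Sharing.** Let $h\le n$, and view a secret $s\in\mathbb F^{4h}$ as an $h\times4$ matrix. An *$h$-sharing* of $s$ is a uniformly random $\sigma\in\mathbb F^{n\times4}$ subject to $V_h\sigma=s$. Row $\sigma_i$ is the share of word $i$. Any $n-h$ rows are jointly uniform, whatever $s$ is, because each choice of them extends to exactly one solution. This is the coset code of Ozarow and Wyner [1984].

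**Addressing.** For $1\le j\le J$, let $\pi_j$ be a uniformly random permutation of $\mathbb F^{m_j}$. The *level-$j$ address* of $y\in\mathbb F^n$ is

$$
a_j(y)=\pi_j(V_{m_j}y). \tag{3}
$$

Level $0$ has a single address, the empty string $a_0(y)$. The map $a_j$ is injective on every ball $\{y:\mathrm{dist}(y,x)<h_j\}$. For $j=0$ the ball is one point, and otherwise any two of its points differ in fewer than $m_j$ words. Since $m_J\ge n$, the map $a_J$ is injective on all of $\mathbb F^n$.

**Decoys.** Let $g=(g_0,\dots,g_N)$ assign outputs to every point of $\mathbb F^n$. A *book* with center $x$ and labeling $g$ is generated as follows.

1. Draw $\pi_1,\dots,\pi_J$ independently.
2. For each $0\le j<J$ and each $y$ with $\mathrm{dist}(y,x)<h_j$, draw a fresh $h_j$-sharing $\sigma_j(y)$ of $a_{j+1}(y)$. The lengths match because $m_{j+1}=4h_j$. Set
$$
E_j[a_j(y),i]=\sigma_j(y)_i\qquad\text{for every word } i \text{ with } y_i=x_i. \tag{4}
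$$
3. Fill all other entries $E_j[a,i]$ with independent uniform elements of $\mathbb F^4$.
4. For every party $p$ and every $y\in\mathbb F^n$, set $O_p[a_J(y)]=g_p(y)$. Leave unused addresses of $O_p$ blank.

The owner of word $i$ receives the columns $E_j[\cdot,i]$, and party $p$ receives $O_p$. We call these the party's *pages*.

### 3.2 The Protocol

**Keys.** The dealer draws $r\in\mathbb F^n$ uniformly and gives $r_i$ to the owner of word $i$. For every $z\in\mathbb F^n$, it generates an independent book with center $z-r$ and distributes its pages. If $f$ is deterministic, every book has labeling $f$. If $f$ is randomized, each label $g(y)$ of each book is an independent sample of $f(y)$.

**Messages.**

1. The owner of each word $i$ sends $z_i=x_i+r_i$, and the server broadcasts $z$. Everyone selects book $z$. Let $t_0$ be the empty string.
2. For $j=0,\dots,J-1$, the owner of each word $i$ sends $E_j[t_j,i]$. The server stacks these rows, multiplies by $V_{h_j}$ to obtain $t_{j+1}$, and broadcasts $t_{j+1}$.
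3. Party $p$ outputs $O_p[t_J]$.

Only the output tables $O_p$ depend on the rule.

## 4 Analysis

We first describe what a coalition learns from one book. We then derive the security guarantees and compare the costs with lower bounds.

### 4.1 What a Coalition Can Read

Fix a coalition $C$. Let $T$ be the set of words owned by its members, and let $H$ be the set of remaining words. For a book with center $x$, let $\mathrm{Pg}$ denote the coalition's pages, and let $\mathrm{Msg}=(\sigma_0(x),\dots,\sigma_{J-1}(x))$.

**Lemma 1** (Symmetry of a book). *Fix the labeling, and let $g$ now denote its part belonging to $C$.*

*(a) The law of $\mathrm{Pg}$ depends only on $g$ and $x_T$.*

*(b) Let $\phi$ be a permutation of $\mathbb F^n$ that fixes every $y$ with $y_T\ne x_T$. Then $(\mathrm{Pg},\mathrm{Msg})$ has the same law for $(g,x)$ as for $(g\circ\phi^{-1},\phi(x))$.*

**Remark.** Part (a) says that unopened books reveal nothing about the other clients. Part (b) says that opening a book points to one entry in a shuffled list of all their possible inputs.

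### 4.2 Security and Cost

**Theorem 1** (Deterministic rules). *Let $n=\sum_i\lceil\ell_i/w\rceil\le2^w$. For every deterministic rule, the protocol of Section 3 is perfectly secure and has $\lceil\log_2n\rceil$ rounds. Client $i$ uploads*

$$
w\lceil\ell_i/w\rceil\,\big(4\lceil\log_2n\rceil-3\big)
$$

*bits. All clients download the same string, which has fewer than $5nw$ bits. Each key consists of $2^{O(nw)}$ words and output values.*

**Remark.** If all inputs have length $\ell\ge\log_2N$, take $w=\ell$ and $n=N$ to get the bounds in the abstract. For unequal lengths with total $M=\sum_i\ell_i$, take $w=\lceil\log_2M\rceil$. Client $i$ then uploads at most $4w(\ell_i+w)$ bits.

**Theorem 2** (Randomized rules). *Let all inputs have length $\ell$, let $\lambda\ge1$ be an integer, and take*

$$
w=\max\{6\ell+4\lambda,\ \lceil\log_2N\rceil\}.
$$

*For every randomized rule, the protocol is $2^{-\lambda}$-secure and has $\lceil\log_2N\rceil$ rounds. Each client uploads at most $4w\lceil\log_2N\rceil$ bits and downloads fewer than $5Nw$ bits.*

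**Remark.** The entropy of the output may far exceed the length of the whole transcript. The padding bits put many independent samples for each possible input into the book. A coalition sees all these samples, but it can hardly tell which input is one sample short after the opened entry is removed.

### 4.3 Lower Bounds on the Two Links

Let $f$ be deterministic with output only to the server. Call two inputs of client $i$ *equivalent* if they give the same output for every choice of the other inputs. Let $\chi_i$ be the number of equivalence classes.

**Theorem 3** (Uplink). *In every perfectly secure protocol for such a rule, client $i$ uploads at least $\log_2\chi_i$ bits.*

**Remark.** Each client can replace its input by the name of its class, so Theorem 1 applies with $\ell_i=\max\{1,\lceil\log_2\chi_i\rceil\}$. Thus, for *every* such rule, every client with $\ell_i\ge\log_2M$ uploads within a factor $O(\log M)$ of its minimum. If all $\ell_i$ equal some $\ell\ge\log_2N$, the factor is $O(\log N)$.

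For the downlink, consider the *double top-$k$ rule*. Each input is a vector in $\{0,1\}^d$ with at most $k$ ones. The output is the list of positions and values of the $k$ largest entries of the sum, with ties broken toward lower indices. It goes to the server, and optionally to the clients.

**Theorem 4** (Downlink). *Let $1\le h\le N-3$ and $s=(N-h-2)k\le d-k$. In every $\varepsilon$-secure protocol for the double top-$k$ rule with $\varepsilon<1/(4d)$, any $h$ clients have total traffic greater than*

$$
\log_2\binom{d-k}{s}-1.
$$

*In particular, if $N\ge4$ and $d\ge N^2k$, every client has traffic greater than $\frac12(N-3)k\log_2(d/k)-1$.*

**Remark.** In the last regime, an input has length $\ell=\Theta(k\log(d/k))\ge\log_2N$, and the output has length $O(\ell)$. Without security, traffic $O(\ell)$ suffices. With security it is $\Omega(N\ell)$. A client that uploads $o(N\ell)$ bits must therefore download $\Omega(N\ell)$ bits, which matches Theorem 1.

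## 5 Consequences for Gradient Compression

The following statements concern one training round. Each round uses fresh keys. If the rule depends on public state, such as a prediction buffer, the dealer prepares an independent set of keys for each value of that state.

**Arbitrary pipelines.** A client may combine its own sparsification mask, error feedback, quantization, prediction and entropy coding, provided that the result is padded to a fixed budget of $\ell\ge\log_2N$ bits. The server may apply any deterministic rule, including clipping or a robust estimator. Theorem 1 reveals only the result of that rule and multiplies the upload by $4\lceil\log_2N\rceil-3$.

For $N=1024$, this factor is $37$. For a rule with $N\ell/2$ output bits, the factor for one-time truth tables is $513$.

**Personalized updates.** Each client may receive its own private function of all the updates. The total output can then be much longer than the total input, but the communication does not change.

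**Differential privacy.** The rule may add finitely supported noise to all $d$ coordinates of the aggregate. By Theorem 2, the communication depends on $d$ only through $\ell$. Suppose the rule is $(\varepsilon_0,\delta_0)$-differentially private. Then (1) shows that every coalition's view is $\big(\varepsilon_0,\ \delta_0+(1+e^{\varepsilon_0})2^{-\lambda}\big)$-differentially private with respect to the clients outside it.

**Shared masks.** For 0/1 updates and a publicly announced shared mask, masked summation needs traffic $O(k\log(ed/k)+k\log N)$. Theorem 1 shows that individual masks need cost only a logarithmic factor on the uplink. Theorem 4 shows that, in high dimension, sparsifying their sum a second time cannot keep both links short if the discarded entries must stay secret from every coalition.

This supports the design choice of Hu *et al.* [2024] when both links are limited. Theorem 4 makes no claim about protocols that let the server see the full sum.

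## 6 Conclusion

Given correlated keys and semi-honest parties, every deterministic aggregation rule can be made perfectly secure against all coalitions with logarithmic uplink overhead, for inputs of at least logarithmic length. Randomized rules can be handled with exponentially small error. In both cases the communication is independent of the output length. A factor of $N$ remains necessary for some rules, but it can be placed entirely in a common broadcast.

We have not addressed whether the logarithm is necessary, how to shorten the keys, or how to tolerate dropouts and active attacks.

## Appendix A Proofs

### A.1 Proof of Lemma 1

For $0\le j<J$, define

$$
U_j=\{y\in\mathbb F^n:\ |H|+\mathrm{dist}(y_T,x_T)<h_j\},\qquad W_j=U_j\cup\{x\}.
$$

Both families increase with $j$. Every $y\in W_j$ satisfies $\mathrm{dist}(y,x)<h_j$, so it is stored at level $j$. Membership in $U_j$ depends on $y$ only through $y_T$.

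**Removing unreadable entries.** Condition on $\pi_1,\dots,\pi_J$. Different pairs of level and address are then filled using independent randomness.

Let $y\notin W_j$ be stored at level $j$. By (4), the number of genuine shares of $\sigma_j(y)$ held by the coalition is

$$
n-|H|-\mathrm{dist}(y_T,x_T)\le n-h_j.
$$

These shares are jointly uniform. The coalition's other entries at this address are independent and uniform. Since $y\ne x$, the sharing $\sigma_j(y)$ does not appear in $\mathrm{Msg}$. The law of $(\mathrm{Pg},\mathrm{Msg})$ is therefore unchanged if we treat this address as unused.

**The reduced experiment.** After this change, $a_j$ is evaluated only on $W_j$ for $1\le j<J$, because $W_{j-1}\subseteq W_j$. The map $y\mapsto V_{m_j}y$ is injective on $W_j$, so the restriction of $a_j$ to $W_j$ is a uniformly random injection. Likewise, $a_J$ is a uniformly random injection on $\mathbb F^n$. Hence $(\mathrm{Pg},\mathrm{Msg})$ can be generated as follows.

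1. Draw independent uniform injections $a_j:W_j\to\mathbb F^{m_j}$ for $1\le j<J$, and $a_J:\mathbb F^n\to\mathbb F^{m_J}$.
2. For $0\le j<J$ and $y\in W_j$, draw an $h_j$-sharing $\sigma_j(y)$ of $a_{j+1}(y)$. Put $\sigma_j(y)_i$ in $E_j[a_j(y),i]$ for each $i\in T$ with $y_i=x_i$. Make the coalition's other entries uniform.
3. Put $g(y)$ at address $a_J(y)$ of the coalition's output tables, and let $\mathrm{Msg}=(\sigma_j(x))_{j<J}$.

**Part (b).** The permutation $\phi$ preserves $y_T$ for every $y$. It therefore preserves each $U_j$ and maps $W_j$ onto $U_j\cup\{\phi(x)\}$. Put

$$
a'_j=a_j\circ\phi^{-1},\qquad \sigma'_j(\phi(y))=\sigma_j(y).
$$

These variables are distributed as in the reduced experiment for $(g\circ\phi^{-1},\phi(x))$. They produce exactly the same pages and messages.

**Part (a).** Now $\mathrm{Msg}$ is omitted, so the removal step also applies to $y=x$ whenever $x\notin U_j$. We may thus replace $W_j$ by $U_j$ throughout the reduced experiment. The resulting description of $\mathrm{Pg}$ involves $x$ only through $x_T$. ∎

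### A.2 Proof of Theorem 1

**Correctness.** The selected book has center $z-r=x$. Suppose $t_j=a_j(x)$, which holds for $j=0$. No other stored candidate has this address, and all shares of the center are genuine. The clients therefore send $\sigma_j(x)$, and $t_{j+1}=a_{j+1}(x)$. By induction, party $p$ outputs $O_p[a_J(x)]=f_p(x)$.

**Cost.** There are $1+J=\lceil\log_2n\rceil$ rounds. Each input word causes $1+4J$ words of upload. The broadcasts contain

$$
n+\sum_{j=1}^Jm_j<n+2\cdot2^{\lceil\log_2n\rceil}<5n
$$

words. There are $2^{nw}$ books, and each level has at most $2^{2nw}$ addresses. This gives the key size.

**Security.** The coalition's view is a function of $x_T$, $r_T$, $z$, its pages of all books, and $\mathrm{Msg}$ for book $z$. The pair $(r_T,z_H)$ is uniform whatever $x$ is, and $z_T=x_T+r_T$.

Condition on $(r_T,z_H)$. For fixed $x$ this determines $r$, so the books are conditionally independent.

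- For $z'\ne z$, the center of book $z'$ has $T$-part $z'_T-r_T$. By Lemma 1(a), the law of its pages does not depend on $x_H$.
- For book $z$, let $x^*$ satisfy $x^*_T=x_T$ and $f_C(x^*)=f_C(x)$. The transposition of $x$ and $x^*$ preserves the labeling $f_C$. By Lemma 1(b), the pair $(\mathrm{Pg},\mathrm{Msg})$ has the same law for both centers.

The view thus has the same law on inputs $x$ and $x^*$. The simulator picks any input consistent with $(x_C,o_C)$ and runs the protocol on it. ∎

### A.3 Proof of Theorem 2

Here each client owns one word. The cost is as in Theorem 1. The outputs are the label of $x$ in the selected book, so they have exactly the law of $f(x)$.

As in A.2, the pair $(r_T,z_H)$ and the unopened books can be simulated exactly. For the unopened books, apply Lemma 1(a) conditionally on their labels, whose law does not depend on $x$. It remains to simulate book $z$.

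**Reduction to a list.** Let $h=|H|$, and consider the set $\Phi=\{y:y_T=x_T\}$. Its points encode $R=2^{h\ell}$ possible inputs of the missing clients, each with $K=2^{h(w-\ell)}$ paddings. Put $m=KR$. For each such input $b$, let $\mu_b$ be the law of the coalition's output. Let $b^*$ be the true input.

Draw $K$ independent samples from each $\mu_b$ and arrange all $m$ samples in uniformly random order. Call the list $Y=(Y_1,\dots,Y_m)$, and let $B_t$ be the input from which $Y_t$ was drawn.

Fix an enumeration $y^1,\dots,y^m$ of $\Phi$. Given any list, define the following procedure $G$:

1. Label $y^t$ with the $t$-th item of the list.
2. Label the points outside $\Phi$ with fresh samples of the coalition's output.
3. Generate a book with center $y^1$ and return $(\mathrm{Pg},\mathrm{Msg})$.

This procedure does not use $b^*$. Apply Lemma 1(b) with a uniformly random permutation of $\Phi$ that sends $x$ to $y^1$. It shows that the real triple $(o_C,\mathrm{Pg},\mathrm{Msg})$ has the law of $(Y_1,G(Y))$ conditioned on $B_1=b^*$.

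The simulator sets $Y_1=o_C$. It draws $Y_2,\dots,Y_m$ from their law given $Y_1$, without conditioning on $B_1$, and applies $G$.

In both experiments, the outputs outside $C$ are independent of the view given $o_C$, and they have the same conditional law. The error in (1) is therefore at most the distance $\Delta$ between the real and simulated lists. If $h=0$, then $\Delta=0$, so assume $h\ge1$.

**Comparing the lists.** Relative to the unconditional law of $Y$, the real list has density $R\Pr[B_1=b^*\mid Y]$. The simulated list has density $R\Pr[B_1=b^*\mid Y_1]$. Pinsker's and Jensen's inequalities give, with information measured in nats,

$$
\Delta=\frac R2\,\mathbb E\,\Big|\Pr[B_1=b^*\mid Y]-\Pr[B_1=b^*\mid Y_1]\Big|
\le R\sqrt{I(B_1;Y\mid Y_1)}. \tag{5}
$$

Write $\mathsf H$ for entropy. The sequence $B=(B_1,\dots,B_m)$ is uniform among sequences containing each input exactly $K$ times. The bound on the size of a type class [Cover and Thomas, 2006, Theorem 11.1.3] gives

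$$
\mathsf H(B)\ge m\ln R-R\ln(m+1).
$$

Given $B$, the $Y_t$ are independent, and each depends only on $B_t$. Hence $I(B;Y)\le m\,I(B_1;Y_1)$. By exchangeability and subadditivity,

$$
m\,\mathsf H(B_1\mid Y)\ge \mathsf H(B\mid Y)=\mathsf H(B)-I(B;Y)\ge m\,\mathsf H(B_1\mid Y_1)-R\ln(m+1).
$$

It follows that

$$
I(B_1;Y\mid Y_1)\le\frac{\ln(m+1)}{K}\le\frac{\sqrt m}{K}=\sqrt{R/K}.
$$

Substituting in (5) gives

$$
\Delta\le R^{5/4}K^{-1/4}=2^{h(6\ell-w)/4}\le2^{-\lambda}.
$$

This proves the theorem. ∎

### A.4 Proof of Theorem 3

Fix keys $\kappa$ of positive probability and inputs $u$ of the other clients. We show that inequivalent inputs $a,a'$ of client $i$ produce different upload strings, which proves the bound.

Suppose they produce the same string. The other parties are deterministic and hear from client $i$ only through its upload. Both runs therefore have the same transcript $\tau$ on its link. In particular, with key $\kappa_i$ and the downloads in $\tau$, client $i$ sends the uploads in $\tau$ on either input.

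Choose $u^*$ with $f(a,u^*)\ne f(a',u^*)$. Client $i$ has no output, so perfect security gives its view the same law on $(a,u)$ and on $(a,u^*)$. There are thus keys $\kappa^*$ of positive probability, with $\kappa^*_i=\kappa_i$, for which the run on $(a,u^*)$ has link transcript $\tau$.

By induction on the messages, the run on $(a',u^*)$ with keys $\kappa^*$ also has link transcript $\tau$. The server has the same view in these two runs and gives the same output. This contradicts correctness. ∎

### A.5 Proof of Theorem 4

Fix $h$ clients, and let $c$ be their total traffic. Let $C$ consist of the server and all other clients. Let $\mathcal S$ be the family of $s$-element subsets of $\{1,\dots,d-k\}$.

**The inputs.** For $S\in\mathcal S$, define the coalition's input $u_S$ as follows. Two clients hold the indicator of the last $k$ coordinates. The other $N-h-2$ clients hold the indicators of a fixed partition of $S$ into sets of size $k$.

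Let $v_0$ give the zero vector to all $h$ clients outside $C$. For $1\le j\le d-k$, let $v_j$ give the $j$-th unit vector to the first of them and zero to the rest.

Let $o^*$ be the output consisting of the last $k$ coordinates, each with value $2$. The rule returns $o^*$ on $(u_S,v_0)$, and on $(u_S,v_j)$ when $j\notin S$. When $j\in S$, coordinate $j$ has value $2$ and wins the tie, so the output on $(u_S,v_j)$ differs from $o^*$.

**Collisions.** Suppose that $2^c\le|\mathcal S|/2$. For fixed keys, call distinct sets $S,S'\in\mathcal S$ *partners* if the runs on $(u_S,v_0)$ and $(u_{S'},v_0)$ have the same transcript on the $h$ links. At most $2^c$ sets have no partner.

Averaging over the keys, some $S$ has a partner with probability at least $1/2$. Every partner of $S$ contains an element outside $S$. Hence there is a fixed $j\notin S$ such that, with probability at least $1/(2d)$, the set $S$ has a partner containing $j$.

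**The test.** Consider the following test of the coalition's view on input $u_S$. Let $\tau$ be the transcript on the $h$ links. For every $S'\in\mathcal S$ containing $j$, replay the coalition with the same keys and input $u_{S'}$, feeding it the uploads recorded in $\tau$. Accept if some replay sends exactly the downloads recorded in $\tau$ and makes the server output $o^*$.

On $(u_S,v_0)$, the test accepts whenever $S$ has a partner containing $j$. This has probability at least $1/(2d)$.

On $(u_S,v_j)$, it never accepts. Indeed, a replay that agrees with $\tau$ coincides, by induction on the messages, with the actual run on $(u_{S'},v_j)$ with the same keys. Since $j\in S'$, correctness forces its output to differ from $o^*$.

The two inputs give the coalition the same inputs and outputs. By (1), its two views are within distance $2\varepsilon<1/(2d)$, a contradiction. Therefore $c>\log_2|\mathcal S|-1$.

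Finally, take $h=1$ and $d\ge N^2k$, so that $s=(N-3)k$. Then

$$
\frac{d-k}{s}\ge\frac d{Nk}\ge\sqrt{d/k}.
$$

The inequality $\binom{d-k}{s}\ge\big((d-k)/s\big)^s$ gives the stated bound for each client. ∎
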